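\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Inverse Optimal Unicycle Parking:\\
A Short Proof by Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the unicycle in polar coordinates, we give a short proof of the
general inverse optimality theorem of Kim, Todorovski, and Krsti\'c.
It applies on each of their four state spaces, to every strict control
Lyapunov function (CLF) with class $\Kinf$ bounds, to all of their
input penalties, and to weights that are continuous and positive up to
zero distance from the target. The running cost dominates both the
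absolute rate of change of the CLF and a positive definite function of
its value. Stability and optimality follow from these two bounds, and
competing inputs need not be assumed to park the vehicle. We also
verify the CLF property for explicit backstepping, forwarding, and
passivity families by one sign test, with no auxiliary steering law.
\end{abstract}

\section{Introduction}

Brockett's condition~\cite{brockett} rules out continuous static
stabilizers for the unicycle in Cartesian coordinates, but such
stabilizers exist in polar coordinates~\cite{aicardi}. For the polar
model, Todorovski, Kim, Astolfi, and Krsti\'c~\cite{part1} construct
eight families of strict CLFs. Kim, Todorovski, and
Krsti\'c~\cite[Thm.~3]{part2} turn each of them into a family of
stabilizers that minimize a cost on the state and the inputs. This
theorem, announced as the main result of~\cite{ioc}, is our subject.
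The other designs of~\cite{part2} are not treated here.

\subsection{Related works}

\paragraph{Inverse optimality}
Costs built from Legendre--Fenchel pairs are used for inverse optimal
design by Krsti\'c and Li~\cite{krsticli}. The proof in~\cite{part2}
treats a stabilizing law, the stability of the optimal law, and the
minimization in turn. It draws on \cite[Lemma~A1]{krsticli} and on
Young's inequality with its equality case~\cite[Thm.~156]{hlp}. The
recent proof for a three-dimensional vehicle~\cite[Thm.~1]{threeD} has
the same structure. These are the closest proofs known to us. Both use
$V(t)\to0$ for the CLF $V$ when evaluating the cost of a competing
input, having established that limit for the two proposed laws.

\paragraph{Gradient flows}
Characterizing a flow by equality in an integrated Young inequality is
De Giorgi's energy-dissipation principle; see
\cite[Thm.~2.5]{edp}. We use this viewpoint on an infinite horizon.
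The passage from a positive definite decay rate to a $\KL$ estimate is
standard~\cite[Lemma~4.4]{lsw}, and our formula for the rate is a
Pasch--Hausdorff envelope~\cite[Ch.~9]{rw}.

\paragraph{Strict CLFs}
A global strict CLF for the polar model appears in~\cite{restrepo}.
The families in~\cite{part1,modular,forwarding} are certified by
designing a steering law and computing or estimating the closed-loop
derivative. We instead apply Artstein's pointwise
condition~\cite{artstein} to the angular variables. The CLFs, the
cost, and the feedback laws below all belong to the cited works.

\subsection{Contributions and Organization}

\paragraph{One argument for stability and optimality}
In Section~\ref{sec:ioc}, one integral identity shows that the cost is
at least the total variation of $V$. A scalar lower bound on the state
penalty then stabilizes both laws at once and forces $V\to0$ whenever
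the cost is finite. Young's inequality remains the source of
optimality, but it is read off from the identity, together with its
equality case. The only outside tools are calculus and basic facts on
ordinary differential equations.

\paragraph{One sign test for the CLFs}
Section~\ref{sec:clf} shows that the CLF hypothesis is also easy to
check. For each of three explicit families, it suffices to compare two
signs on the set where steering does not affect $V$. This replaces the
steering designs and closed-loop estimates.

\section{Unicycle in Polar Coordinates}

Let $\Xi=(\rho,\delta,\gamma)$ consist of the distance to the target,
the polar angle, and the line-of-sight angle. With forward velocity
$v$, angular velocity $\omega$, and $u=(u_1,u_2)=(v/\rho,\omega)$, the
model is
\begin{equation}\label{eq:sys}
\dot\rho=-u_1\rho\cos\gamma,\quad
\dot\delta=u_1\sin\gamma,\quad
\dot\gamma=u_1\sin\gamma-u_2 .
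\end{equation}

\paragraph{State spaces and stability notions}
The angles $(\delta,\gamma)$ range over one of
\begin{align*}
\cT_0&=\R^2, & \cT_1&=\R\times(-\pi,\pi),\\
\cT_2&=(-\pi,\pi)\times\R, & \cT_3&=(-\pi,\pi)^2 .
\end{align*}
Fix one such set $\cT$, and put $\cS=\{\rho>0\}\times\cT$ and
$\Sigma=\{\rho\ge0\}\times\cT$. Let $\Delta=\delta$ if $\delta$ is
unrestricted and $\Delta=2\tan(\delta/2)$ otherwise. Define $\Gamma$
from $\gamma$ in the same way, and set
\[
|\Xi|_\cS=\rho+|\Delta|+|\Gamma| .
\]
The sets $\{\Xi\in\Sigma:|\Xi|_\cS\le c\}$ are compact.

A \emph{trajectory} is a measurable input together with a locally
absolutely continuous $\Xi:[0,\infty)\to\cS$ that satisfies
\eqref{eq:sys} almost everywhere. For $V\in C^1(\Sigma)$, the function
$V(t):=V(\Xi(t))$ is then locally absolutely continuous, and
$\dot V=\nu_1u_1+\nu_2u_2$ almost everywhere, where
\begin{equation}\label{eq:nu}
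\nu_1=-\rho V_\rho\cos\gamma+(V_\delta+V_\gamma)\sin\gamma,
\quad \nu_2=-V_\gamma .
\end{equation}
Variables written as subscripts denote partial derivatives.

\begin{definition}
A continuous feedback renders the origin \emph{globally asymptotically
stable (GAS) on $\cS$} if, for some $\beta\in\KL$, every maximal
solution in $\cS$ is defined on $[0,\infty)$ and obeys
$|\Xi(t)|_\cS\le\beta(|\Xi(0)|_\cS,t)$.
\end{definition}

\begin{definition}\label{def:clf}
A function $V\in C^1(\Sigma)$ is a \emph{strict CLF} if
$\alpha_1(|\Xi|_\cS)\le V(\Xi)\le\alpha_2(|\Xi|_\cS)$ for some
$\alpha_1,\alpha_2\in\Kinf$, and $(\nu_1,\nu_2)\ne0$ on
$\Sigma\setminus\{0\}$.
\end{definition}

The last condition says exactly that some input makes $\dot V$
negative. Thus Definition~\ref{def:clf} is \cite[Def.~2]{part2} with
bounds of class $\Kinf$, which is the class in which the CLFs
of~\cite{part1} are supplied. Note that $\nu_1(0)=0$ by \eqref{eq:nu},
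and $\nu_2(0)=0$ because $\gamma=0$ minimizes $V(0,0,\gamma)$.

\section{Inverse Optimal Design}\label{sec:ioc}

\subsection{The quadratic case}

For positive weights $\varepsilon_i$, the quadratic running cost obeys
\[
\frac12\sum_{i=1}^2
\Bigl[(\varepsilon_i\nu_i)^2+(u_i/\varepsilon_i)^2\Bigr]
\ge\sum_{i=1}^2|\nu_iu_i|\ge|\dot V| .
\]
Every change in $V$ therefore costs at least its size, so parking
costs at least the initial value of $V$. The law
$u_i=-\varepsilon_i^2\nu_i$ only lowers $V$ and turns both inequalities
into equalities. The general proof follows this pattern.

\subsection{General inverse optimal designs}

For $0<a\le\infty$, let $\Kinf[0,a)$ denote the increasing
homeomorphisms of $[0,a)$ onto $[0,\infty)$. Given
$\eta,\eta'\in\Kinf[0,a)$, write
\[
h=(\eta')^{-1},\qquad \ell\eta(p)=\int_0^p h(s)\,ds\quad(p\ge0).
\]
The function $\ell\eta$ is the Legendre--Fenchel transform of $\eta$.
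We set $\eta=+\infty$ on $[a,\infty)$ and read $\ell\eta(p)/p$ as $0$
at $p=0$.

\begin{theorem}\label{thm:main}
Let $V$ be a strict CLF on any of the four state spaces. For $i=1,2$,
let $\eta_i,\eta_i'\in\Kinf[0,a_i)$ with $0<a_i\le\infty$, and let
$\varepsilon_i:\Sigma\to(0,\infty)$ be continuous. Put
$p_i=\varepsilon_i|\nu_i|$,
$l=\ell\eta_1(p_1)+\ell\eta_2(p_2)$, and
\[
J=\int_0^\infty L\,dt,\quad
L=l+\eta_1\Bigl(\frac{|v|}{\varepsilon_1\rho}\Bigr)
+\eta_2\Bigl(\frac{|\omega|}{\varepsilon_2}\Bigr).
\]
Then the following hold for \eqref{eq:sys}.
\begin{enumerate}
\item Each of the feedback laws
\begin{align}
u_i^*&=-\varepsilon_i\,h_i(p_i)\sgn\nu_i,\label{eq:opt}\\
u_i^\circ&=-\varepsilon_i\,\frac{\ell\eta_i(p_i)}{p_i}\sgn\nu_i
\label{eq:stab}
\end{align}
is continuous in $(\nu_1,\nu_2)$ and in $\Xi$, and renders the origin
GAS on $\cS$.
\item Every trajectory satisfies $J\ge V(\Xi(0))$, with equality if and
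only if $u(t)=u^*(\Xi(t))$ for almost all $t$. In particular,
\eqref{eq:opt} minimizes $J$ from every initial state in $\cS$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Two lower bounds.}
The number $\ell\eta(p)$ is the area of
$\{(r,s):0\le r<a,\ \eta'(r)\le s\le p\}$, so it equals
$\int_0^{h(p)}(p-\eta'(r))\,dr$. Hence, for $0\le w<a$,
\begin{equation}\label{eq:young}
\ell\eta(p)+\eta(w)-pw=\int_w^{h(p)}\bigl(p-\eta'(r)\bigr)\,dr .
\end{equation}
The integrand is positive for $r<h(p)$ and negative for $r>h(p)$, so
the right side is positive unless $w=h(p)$. Take $p=p_i$ and
$w=|u_i|/\varepsilon_i$, so that $pw=|\nu_iu_i|$, and sum over $i$:
\begin{equation}\label{eq:tv}
L\ge|\dot V|,\qquad L=-\dot V\iff u=u^* .
\end{equation}
Here $L=-\dot V$ means $w=h_i(p_i)$ and $\nu_iu_i\le0$ for both $i$,
which is \eqref{eq:opt}. If some $w\ge a_i$, then $L=\infty$ and
\eqref{eq:tv} still holds.

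For $s\ge0$, define
\[
\mu(s)=\min_{\Xi\in\Sigma}\bigl\{l(\Xi)+|V(\Xi)-s|\bigr\}.
\]
The minimum exists because $l$ is continuous and nonnegative and $V$
has compact sublevel sets. The function $\mu$ is $1$-Lipschitz. It
vanishes exactly at $s=0$, because $l$ vanishes exactly at $\Xi=0$. By
its definition,
\begin{equation}\label{eq:mu}
L\ge l\ge\mu(V).
\end{equation}

\textbf{Step 2: Stability.}
Both laws are continuous, since $0\le\ell\eta(p)/p\le h(p)\to0$ as
$p\to0$. We have $\dot V=-L$ under $u^*$ by \eqref{eq:tv}, and
$\dot V=-l$ under $u^\circ$ by substitution. In both cases
$\dot V\le-\mu(V)$.

Solutions exist by Peano's theorem and stay in a compact sublevel set
of $V$. There $|u_1|\le M$ for some $M$, so
$\rho(t)\ge\rho(0)e^{-Mt}$ and they continue in $\cS$ for all time.
Let $\varphi(s,t)$ solve $\dot y=-\mu(y)$, $y(0)=s$. As $\mu$ is
Lipschitz and positive definite, $\varphi$ is continuous, increases
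strictly in $s$, vanishes at $s=0$, and decreases to zero in $t$.
Scalar comparison gives $V(t)\le\varphi(V(\Xi(0)),t)$, and so the $\KL$
estimate
\[
|\Xi(t)|_\cS\le
\alpha_1^{-1}\bigl(\varphi(\alpha_2(|\Xi(0)|_\cS),t)\bigr).
\]

\textbf{Step 3: Optimality.}
Consider any trajectory with $J<\infty$. By \eqref{eq:tv}, $\dot V$ is
integrable, so $V(t)$ has a finite limit. By \eqref{eq:mu}, $\mu(V)$ is
integrable, so that limit is zero. Therefore
\[
J-V(\Xi(0))=\int_0^\infty(L+\dot V)\,dt .
\]
By \eqref{eq:tv}, this is nonnegative and vanishes exactly when $u=u^*$
almost everywhere. Finally, $u^*$ does have finite cost, since along it
$\int_0^TL\,dt=V(\Xi(0))-V(\Xi(T))\le V(\Xi(0))$ for all $T$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Thm.~3]{part2}, which is the case
where $V$ is one of the CLFs of \cite[Thms.~1--8]{part1}.

\paragraph{Domain of the weights}
The statement in~\cite{part2} does not name the set on which the
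$\varepsilon_i$ are continuous and positive. We take it to be $\Sigma$,
as holds in all the examples there, because the statement is false with
$\cS$ in its place. Indeed, take $\cT=\cT_0$, a smooth strict CLF,
$\eta_i(r)=r^2/2$, and $\varepsilon_i=\rho$. Both closed-loop vector
fields are then smooth on $\Sigma$ and vanish on $\{\rho=0\}$. For each
fixed $t$, the solution from $(\rho_0,1,0)$ tends to $(0,1,0)$ as
$\rho_0\to0$. A $\KL$ estimate would give $\beta(2,t)\ge1$ for all $t$,
which is impossible.

\section{Strict CLFs by a Sign Test}\label{sec:clf}

The CLFs of~\cite{part1} have the form
\begin{equation}\label{eq:comp}
V=\cV\bigl(\rho^2,W(\delta,\gamma)\bigr).
\end{equation}
Here $\cV(r,s)$ is $C^1$ on $[0,\infty)^2$, vanishes at the origin, has
positive partial derivatives elsewhere, and tends to infinity with
$r+s$. For $k,q>0$, we consider three families of angular functions.

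\emph{Backstepping}, on $\cT_0$ or $\cT_2$:
\begin{equation}\label{eq:B}
W=\Delta^2+q^2\bigl(\gamma+\tfrac12\arctan(2k\Delta)\bigr)^2 .
\end{equation}

\emph{Forwarding}, on $\cT_0$ with
$P(\gamma)=\int_0^\gamma\frac{\sin2s}{2s}\,ds$, or on $\cT_1$ with
$P(\gamma)=\sin\gamma$:
\begin{equation}\label{eq:F}
W=\bigl(\delta+kP(\gamma)\bigr)^2+q^2\Gamma^2 .
\end{equation}

\emph{Passivity}, on any of the four sets:
\begin{equation}\label{eq:P}
W=F(U)+(\Delta+q\Gamma)^2,\qquad U=\Delta^2+q^2\Gamma^2,
\end{equation}
where $F\in C^1[0,\infty)$ satisfies
\begin{equation}\label{eq:growth}
F(0)=0,\qquad qF'(U)\ge\sqrt U\quad(U\ge0).
\end{equation}

\begin{theorem}\label{thm:clf}
If $W$ is given by \eqref{eq:B}, by \eqref{eq:F}, or by \eqref{eq:P}
with \eqref{eq:growth}, then every function \eqref{eq:comp} is a strict
CLF on the corresponding state space.
\end{theorem}

\begin{proof}
By inspection, $W$ is positive definite and radially unbounded in
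$(\Delta,\Gamma)$; for \eqref{eq:P}, use $F(U)\ge2U^{3/2}/(3q)$. So $V$
is continuous, positive definite, and radially unbounded in
$(\rho,\Delta,\Gamma)\in\R^3$. Every such function has upper and lower
bounds of class $\Kinf$~\cite[Lemma~4.3]{khalil}.

It now suffices to prove the sign test
\begin{equation}\label{eq:test}
W_\gamma=0,\ (\delta,\gamma)\ne0
\quad\Longrightarrow\quad W_\delta\sin2\gamma<0 .
\end{equation}
Indeed, if $\Xi\ne0$ and $\nu_2=0$, then $W_\gamma=0$ and
\[
\nu_1\cos\gamma=-2\cV_r\,\rho^2\cos^2\gamma
+\tfrac12\cV_s\,W_\delta\sin2\gamma .
\]
This is negative by \eqref{eq:test} if $(\delta,\gamma)\ne0$, and
because $\rho>0$ otherwise. Hence $\nu_1\ne0$. To check
\eqref{eq:test}, assume its hypothesis and note that
$\Delta',\Gamma'>0$.

\textbf{Backstepping.} Here $2\gamma=-\arctan(2k\Delta)$, so
$\Delta\ne0$ and $\sin2\gamma$ has the sign of $-\Delta$. On the other
hand, $W_\delta=2\Delta\Delta'$ has the sign of $\Delta$.

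\textbf{Forwarding.} Here $kP'W_\delta=-2q^2\Gamma\Gamma'$. At
$\gamma=0$ this would give $\delta=0$, so $\gamma\ne0$. We have
$\sin2\gamma=\sigma P'$, where $\sigma=2\gamma$ on $\cT_0$ and
$\sigma=2\sin\gamma$ on $\cT_1$. Since $\sigma\Gamma>0$,
\[
kW_\delta\sin2\gamma=-2q^2\sigma\Gamma\Gamma'<0 .
\]

\textbf{Passivity.} Put $m=1+F'(U)>1$. Then
\[
W_\gamma=2q\Gamma'(\Delta+mq\Gamma),\qquad
W_\delta=2\Delta'(m\Delta+q\Gamma).
\]
Thus $\Delta=-mq\Gamma$, $\Gamma\ne0$, and
$W_\delta=-2q\Delta'(m^2-1)\Gamma$ has the sign of $-\Gamma$. By
\eqref{eq:growth}, $mq|\Gamma|=|\Delta|\le\sqrt U<mq$. So
$|\gamma|\le|\Gamma|<1$, and $\sin2\gamma$ has the sign of $\Gamma$.
\end{proof}

\paragraph{Specific choices}
In the terminology of~\cite{part1}, \eqref{eq:B} gives GloBa and
BAR-FLi, and \eqref{eq:F} gives GloFo and BoFo. Genova and BoLSA are
\eqref{eq:P} with
\[
F(U)=k_3\Bigl(1+\frac{2q^2+U}{2qk_2}\Bigr)U,\qquad q^2=\frac{k_1}{k_3},
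\]
for positive gains with $k_1k_3\ge k_2^2$. They satisfy
\eqref{eq:growth} because
\[
qF'\ge\frac{k_3}{k_2}(q^2+U)
\ge\frac{2\sqrt{k_1k_3}}{k_2}\sqrt U\ge2\sqrt U .
\]
Up to a constant factor in $W$, which $\cV$ absorbs, BoPA and BAgAl use
a cubic $F(U)=bc\,[(1+U/b)^3-1]$ with $b\in\{1,4\}$ and $3cq\ge1$. For
it, $qF'\ge(1+U/4)^2\ge\sqrt U$.

We have matched these expressions against \cite[Thms.~1--3]{modular}
and the unit-gain formulas of \cite[Table~IV]{part1}. The other
formulas and constants attributed to~\cite{part1} in this paragraph are
quoted from memory. Neither theorem depends on this matching:
Theorem~\ref{thm:main} holds for every strict CLF, and
Theorem~\ref{thm:clf} concerns the functions displayed above.

\section{Conclusion}

For a strict CLF with class $\Kinf$ bounds and weights continuous and
positive on $\Sigma$, inverse optimal parking reduces to the bounds
$L\ge|\dot V|$ and $l\ge\mu(V)$. They give the $\KL$ estimate for both
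feedback laws, show that every trajectory of finite cost parks, and
identify $V$ as the optimal cost. For the three families of
Section~\ref{sec:clf}, the CLF hypothesis reduces to the sign of
$W_\delta\sin2\gamma$ on $\{W_\gamma=0\}$.

\begin{thebibliography}{99}

\bibitem{aicardi} M.~Aicardi, G.~Casalino, A.~Bicchi, and
A.~Balestrino, ``Closed loop steering of unicycle like vehicles via
Lyapunov techniques,'' \emph{IEEE Robot. Autom. Mag.}, vol.~2, no.~1,
pp.~27--35, 1995.

\bibitem{artstein} Z.~Artstein, ``Stabilization with relaxed
controls,'' \emph{Nonlinear Anal.}, vol.~7, no.~11, pp.~1163--1173,
1983.

\bibitem{brockett} R.~W. Brockett, ``Asymptotic stability and feedback
stabilization,'' in \emph{Differential Geometric Control Theory}.
Birkh\"auser, 1983, pp.~181--191.

\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya,
\emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952.

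\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed.
Prentice Hall, 2002.

\bibitem{threeD} K.~H. Kim, M.~Diagne, and M.~Krsti\'c, ``Inverse
optimal feedback stabilization of 3D nonholonomic vehicles in spherical
coordinates,'' arXiv:2609.36212, 2026.

\bibitem{ioc} K.~H. Kim, V.~Todorovski, and M.~Krsti\'c, ``Inverse
optimal feedback and gain margins for unicycle stabilization,''
arXiv:2509.25563, 2025.

\bibitem{part2} K.~H. Kim, V.~Todorovski, and M.~Krsti\'c,
``Nonholonomic robot parking by feedback---Part~II: Nonmodular, inverse
optimal, adaptive, prescribed/fixed-time or safe designs,''
arXiv:2511.15219, 2025.

\bibitem{krsticli} M.~Krsti\'c and Z.-H. Li, ``Inverse optimal design
of input-to-state stabilizing nonlinear controllers,'' \emph{IEEE
Trans. Autom. Control}, vol.~43, no.~3, pp.~336--350, 1998.

\bibitem{forwarding} M.~Krsti\'c, V.~Todorovski, K.~H. Kim, and
A.~Astolfi, ``Integrator forwarding design for unicycles with constant
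and actuated velocity in polar coordinates,'' arXiv:2509.25579, 2025.

\bibitem{lsw} Y.~Lin, E.~D. Sontag, and Y.~Wang, ``A smooth converse
Lyapunov theorem for robust stability,'' \emph{SIAM J. Control Optim.},
vol.~34, no.~1, pp.~124--160, 1996.

\bibitem{edp} A.~Mielke, A.~Montefusco, and M.~A. Peletier,
``Exploring families of energy-dissipation landscapes via
tilting---three types of EDP convergence,'' arXiv:2001.01455, 2020.

\bibitem{restrepo} E.~Restrepo, A.~Lor\'{\i}a, I.~Sarras, and
J.~Marzat, ``Leader-follower consensus of unicycles with communication
range constraints via smooth time-invariant feedback,'' \emph{IEEE
Control Syst. Lett.}, vol.~5, no.~2, pp.~737--742, 2020.

\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational
Analysis}. Springer, 1998.

\bibitem{part1} V.~Todorovski, K.~H. Kim, A.~Astolfi, and M.~Krsti\'c,
``Nonholonomic robot parking by feedback---Part~I: Modular strict CLF
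designs,'' arXiv:2511.15119, 2025.

\bibitem{modular} V.~Todorovski, K.~H. Kim, and M.~Krsti\'c, ``Modular
design of strict control Lyapunov functions for global stabilization of
the unicycle in polar coordinates,'' arXiv:2509.25575, 2025.

\end{thebibliography}
\end{document}
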